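# A SHORT PROOF OF THE CONVERGENCE OF SIMULATION-BASED POLICY ITERATION

Claude

*Autonomous unpublished manuscript*

Simulation-based policy iteration (SBPI) is policy iteration with the evaluation step carried out by simulation. For finite recurrent Markov decision processes under the average-reward criterion, Cooper, Henderson, and Lewis proved that SBPI is almost surely absorbed into the set of optimal decision rules, provided that the simulations are independent and their error probabilities are summable. We prove this theorem in two short paragraphs, using only the first Borel–Cantelli lemma and the positivity of stationary distributions. No convergence result for ordinary policy iteration is invoked, and the independence hypothesis is not needed.

## 1. INTRODUCTION

Howard's policy iteration (PI) algorithm [10] solves a Markov decision process (MDP) by alternately evaluating a decision rule and choosing a new rule that is greedy for that evaluation. Under the average-reward criterion, evaluation means solving a linear system with one equation per state. SBPI [1,4] substitutes a simulation estimate for the solution. Since any step may then go wrong, one must ask when the algorithm settles among the optimal rules.

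Cooper, Henderson, and Lewis [6, Thm. 4.2] showed that it does so almost surely if the iterations use independent simulations and the probabilities of a wrong step are summable. Their proof has four ingredients:

1. Exact PI reaches an optimal rule within a fixed number of steps, however ties are broken.
2. Exact PI cannot leave the set of optimal rules.
3. By independence, the probability that all steps after a given time are correct is at least an infinite product.
4. By a lemma on infinite products, this bound tends to 1.

The first two rest on results imported from [1,13].

The proof given here needs none of these four statements. A union bound shows that only finitely many steps are wrong. After the last of them the gain is nondecreasing, hence eventually constant, and a correct step that leaves the gain unchanged yields the optimality equations. Because the argument concerns only the tail of a single path, there are no steps to count and nothing to condition on. Reaching the optimal set and staying in it do not require separate treatment.

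The tools are classical. The identity behind the monotonicity of the gain is due to Howard [10], and it is the performance difference formula emphasized by Cao [3,5]. The idea that convergence of the gains forces the one-step improvement to vanish appears in work on PI for general state spaces, such as that of Meyn [11]. The Borel–Cantelli lemma is a standard device for schedules of growing sample sizes; see, for example, Homem-de-Mello [9]. Our contribution is to combine them into a complete proof of the theorem of [6] that is shorter and has one hypothesis fewer.

Several later works treat related questions. Fang and Cao [7] study on-line versions of the algorithm, and Cao [5, Chap. 5] gives a textbook account that, as we recall it, retains the infinite product. We have not been able to recheck these two texts. Haskell, Jain, and Kalathil [8] obtain convergence in probability for discounted problems by constructing a dominating Markov chain. Murthy, Moharrami, and Srikant [12] bound the loss in gain of approximate PI through a geometric error recursion. These last two arguments provide rates and are correspondingly longer. We know of no proof of the theorem of [6] as simple as the one below.

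Section 2 sets up the model. Section 3, on which the proof does not depend, shows that transient states cannot be allowed. Section 4 states and proves the theorem, Section 5 applies the argument to run lengths, and Section 6 concludes.

## 2. MARKOV DECISION PROCESS BACKGROUND

The state space $\mathbb X$ and the action sets $A_x$ are finite. Action $a$ in state $x$ earns $r(x,a)$ and leads to state $y$ with probability $p(y|x,a)$. Let $D=\prod_x A_x$ be the finite set of decision rules, and let $r_d$ and $P_d$ be the reward vector and transition matrix of $d\in D$. Inequalities and maxima of vectors are componentwise. The set of rules that are greedy for a vector $h$ is

$$G(h)=\arg\max_{d\in D}\{r_d+P_dh\}.$$

It is nonempty because actions are chosen separately in each state.

As in [6], the MDP is assumed to be *recurrent*, meaning that every $P_d$ is irreducible. We use two textbook facts (see, e.g., [2]).

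- A finite irreducible stochastic matrix $P_d$ has a stationary distribution $\pi_d=\pi_dP_d$, all of whose entries are positive.
- (First Borel–Cantelli lemma.) If events $E_j$ satisfy $\sum_jP(E_j)<\infty$, then almost surely only finitely many of them occur.

The *gain* of $d$ is $g_d=\pi_dr_d$. For each $d$, fix any solution $h_d$, such as the bias used in [6], of the *average evaluation equations* (AEE)

$$h_d+g_d1=r_d+P_dh_d. \tag{2.1}$$

The rules to which exact PI may move from $d$ form the set $\phi(d)=G(h_d)$. The *average optimality equations* (AOE) are

$$h+g1=\max_{d\in D}\{r_d+P_dh\}. \tag{2.2}$$

Following [6], the set of optimal rules is $D^*=G(h)$, where $(g,h)$ is any solution of (2.2).

*Remark 2.1:* These standard definitions can be justified without any MDP theory.

For (2.1), irreducibility makes every solution of $v=P_dv$ constant, since the chain cannot leave the set where $v$ is largest. The range of $I-P_d$ is therefore the whole hyperplane $\{v:\pi_dv=0\}$, which contains $r_d-g_d1$.

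For $D^*$, let $(g,h)$ solve (2.2). The vector $h+g1-r_d-P_dh$ is nonnegative, is zero exactly when $d\in G(h)$, and has $\pi_d$-mean $g-g_d$. Hence $G(h)=\arg\max_{d\in D}g_d$, whichever solution is used. We do not assume that (2.2) has a solution, since the proof in Section 4 produces one.

Simulation is modeled as in [6]. Iteration $j$ has a prescribed run-length parameter $n_j$ and a random input $U_j$, written $U^{n_j}$ there. A deterministic function $\zeta^{n_j}$ turns this input into the estimate

$$\hat h_{j,d}(x)=\zeta^{n_j}(x,d,U_j)$$

of $h_d(x)$. This formula defines $\hat h_{j,d}$ for *every* $d\in D$, although the algorithm computes it only for the current rule.

**Simulation-based policy iteration algorithm**

- **Step (i). Initialization.** Pick $d_0\in D$ and put $j=0$.
- **Step (ii). Evaluation.** Compute $\hat h_{j,d_j}$.
- **Step (iii). Improvement.** Pick $d_{j+1}\in G(\hat h_{j,d_j})$.
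- **Step (iv). Iteration.** Increase $j$ by one and go to Step (ii).

In [6], ties in Step (iii) are resolved in favor of the current action. We allow any measurable choice. The accuracy of iteration $j$ is measured, as in [6], by

$$q_j=\min_{d\in D}P\big(G(\hat h_{j,d})\subseteq\phi(d)\big). \tag{2.3}$$

## 3. A UNICHAIN COUNTEREXAMPLE

The proof in Section 4 uses recurrence through the positivity of $\pi_d$. This section shows that the theorem fails if each rule is only required to have a single recurrent class, even when $q_j=1$ for all $j$. The example is an instance of the known sensitivity of PI to tie-breaking in more general models, which is mentioned in [6, Sect. 2].

Take the states $0,1,2$ modulo 3. Action $+$ moves from $x$ to $x+1$ and earns $1$, and action $-$ moves to $x-1$ and earns $-1$. A recurrent class must contain at least two of the three states, so each rule has exactly one. The rule $(+,+,+)$ has the optimal gain $1$.

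The rule $d=(+,-,+)$ has gain $0$, and $h_d=(1,0,2)$ solves its AEE. The reward of each action plus the value of $h_d$ at the next state is as follows.

| | State 0 | State 1 | State 2 |
|---|---|---|---|
| Action $+$ | $1$ | $3$ | $2$ |
| Action $-$ | $1$ | $0$ | $-1$ |

Thus $\phi(d)=\{(+,+,+),(-,+,+)\}$. The estimate $\hat h_{j,d}=(1,0,2+2^{-j})$ has the single greedy rule $(-,+,+)$, which lies in $\phi(d)$ and is a rotation of $d$.

Use the rotated estimates for the rotations of $d$, and exact solutions for all other rules. Then $q_j=1$ for every $j$, yet SBPI started at $d$ cycles forever through three rules of gain $0$.

## 4. THE CONVERGENCE THEOREM

The following is Theorem 4.2 of [6] with the independence hypothesis deleted.

THEOREM 4.1: *Apply SBPI to a finite recurrent MDP, allowing arbitrary dependence among the inputs $U_j$. If*

$$\sum_{j=0}^\infty(1-q_j)<\infty, \tag{4.1}$$

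*then there is an almost surely finite random variable $L$ such that $P(d_j\in D^*\text{ for all }j\ge L)=1$.*

PROOF: If $d_{j+1}\notin\phi(d_j)$, then $G(\hat h_{j,d})\not\subseteq\phi(d)$ for some $d\in D$, namely $d=d_j$. A union bound over $D$ gives

$$P\big(d_{j+1}\notin\phi(d_j)\big)\le|D|\,(1-q_j). \tag{4.2}$$

By (4.1) and the Borel–Cantelli lemma, almost surely $d_{j+1}\in\phi(d_j)$ for all large $j$. Fix a path on which this holds.

For large $j$, write $d=d_j$ and $e=d_{j+1}$. Since $e\in\phi(d)$,

$$b_j:=(r_e+P_eh_d)-(r_d+P_dh_d)\ge0 .$$

By (2.1), the second bracket equals $h_d+g_d1$. Multiplying by $\pi_e$ therefore gives

$$g_e-g_d=\pi_eb_j\ge0. \tag{4.3}$$

So the gains $g_{d_j}$ are eventually nondecreasing and, as $D$ is finite, eventually constant. From then on $\pi_eb_j=0$, which forces $b_j=0$ because every entry of $\pi_e$ is positive. Thus $d$, like $e$, belongs to $G(h_d)$. Equation (2.1) then says that $(g_d,h_d)$ solves (2.2), so $d_j\in G(h_d)=D^*$. Hence $L=\inf\{\ell:d_j\in D^*\text{ for all }j\ge\ell\}$ is almost surely finite. ■

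*Remark 4.2:* The second paragraph of the proof is deterministic and applies to any sequence with $d_{j+1}\in\phi(d_j)$ for all large $j$. The conclusion therefore holds for every random sequence of rules with $\sum_jP(d_{j+1}\notin\phi(d_j))<\infty$. This covers the variant with estimated transition probabilities in [6, Remark 4.3].

*Remark 4.3:* The convergence in probability noted in [6, Remark 4.4] also holds without independence. Call step $j$ correct if $d_{j+1}\in\phi(d_j)$. By (4.3) and the lines after it, a correct step never lowers the gain, and it strictly raises the gain if $d_j\notin D^*$. Since $D^*=\arg\max_dg_d$, any $|D|$ consecutive correct steps end in $D^*$. So (4.2) gives, for $n\ge|D|$,

$$P(d_n\notin D^*)\le|D|\sum_{j=n-|D|}^{n-1}(1-q_j),$$

which tends to $0$ whenever $q_j\to1$.

## 5. CONDITIONS ON THE SIMULATION RUN LENGTHS

The same argument gives conditions directly on the estimators.

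PROPOSITION 5.1: *In a finite recurrent MDP, suppose that $\hat h_{j,d}\to h_d$ almost surely as $j\to\infty$, for every $d\in D$. Then the conclusion of Theorem 4.1 holds.*

PROOF: An action that is not greedy for $h_d$ in state $x$ is strictly worse than one that is. This strict inequality persists for all vectors close enough to $h_d$, as was also observed in [4,6]. There are finitely many rules, states, and actions, so almost surely $G(\hat h_{j,d})\subseteq\phi(d)$ for every $d$ and all large $j$. Now apply the second paragraph of the proof of Theorem 4.1. ■

Suppose first that $E\|\hat h_{j,d}-h_d\|^2\le c/n_j$ for a constant $c$, and that $\sum_j1/n_j<\infty$. Then $\sum_j\|\hat h_{j,d}-h_d\|^2$ has finite mean, so its terms tend to zero almost surely and the proposition applies. This is the run-length condition of [6, Cor. 5.2], now valid under any dependence between iterations.

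Suppose instead that every iteration reuses one random stream $U$, and that $\zeta^n(x,d,U)\to h_d(x)$ almost surely for all $x$ and $d$. Then the proposition applies whenever $n_j\to\infty$, however slowly. The failure of convergence exhibited in [6, Sect. 3] therefore disappears if the replications are reused from one iteration to the next.

## 6. CONCLUSIONS

The almost-sure convergence of SBPI follows from the union bound (4.2) and the identity (4.3). The first leaves only finitely many wrong steps, and the second turns the eventual constancy of the gain into the optimality equations. Independence, infinite products, and the termination theory of exact PI can all be omitted. Recurrence, on the other hand, cannot be weakened to the unichain condition.
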